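# Optimal Rates for Pricing against Returning Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of a seller who learns a price from strategic buyers that may come back. There are $T$ rounds and the values are adversarial. Each buyer is anonymous, visits at most $\tau$ times, and plays an arbitrary undominated strategy. The best previous regret bound, due to Liu, Huang and Wang (2018), is $\tilde O(\tau^{1/4}T^{3/4})$. We give an efficient algorithm with regret $\tilde O(\tau^{1/3}T^{2/3})$ that observes only whether each price was accepted. We also prove that regret $\Omega(\tau^{1/3}T^{2/3})$ is unavoidable for every $2\le\tau\le T$, even for a seller who collects sealed bids. The algorithm adds noise to batches, as does the approach of Asi, Raman and Talwar (2025) to private adversarial bandits. Running standard private counters at every node of a tree of prices gives an $\varepsilon$-differentially private learner with regret $\tilde O(\sqrt{T/\varepsilon})$ on a grid of up to $1/\varepsilon$ prices, against adaptively chosen demand.

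## 1 Introduction

In online pricing, a seller has one copy of a good to sell in each of $T$ rounds. In round $t$ the seller chooses a price $p_t\in[0,1]$, and a buyer with private value $v_t\in[0,1]$ either buys ($a_t=1$) or declines ($a_t=0$). The seller wants to minimize the expected *regret*
$$\max_{p\in[0,1]}\sum_{t=1}^T p\,\mathbb I\{v_t\ge p\}-\mathbb E\Big[\sum_{t=1}^T p_ta_t\Big].\tag{1}$$
For truthful buyers, the optimal regret is $\tilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003).

A buyer who expects to return need not be truthful, because refusing a good price today may lower the price tomorrow. Against a single fully patient buyer, regret is linear (Amin et al., 2013). Liu, Huang and Wang (2018) therefore studied *large markets*, in which no buyer appears more than $\tau$ times. Their posted-price algorithm has regret $O(\alpha T)$ once $T\ge\tilde O(\tau/\alpha^4)$, which is a rate of $\tilde O(\tau^{1/4}T^{3/4})$. To our knowledge the optimal rate has remained open, even for constant $\tau$.

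**Main Contributions.** We show that the minimax regret against buyers who play undominated strategies is
$$\tilde\Theta\big(\tau^{1/3}T^{2/3}\big)\qquad\text{for all }2\le\tau\le T.$$
The upper bound is Corollary 3 and the lower bound is Theorem 6. Two consequences follow.

1. **Returning and one-time buyers.** With posted prices, a bounded number of return visits costs only logarithmic factors over the optimal rate for truthful buyers.
2. **Bids and purchase decisions.** Truthful bids allow regret $\tilde O(\sqrt T)$, by running Hedge on a grid. This advantage over posted prices disappears as soon as a buyer can visit twice.

| | Existing upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Posted prices | $\tau^{1/4}T^{3/4}$ | $\tau^{1/3}T^{2/3}$ | $\tau^{1/3}T^{2/3}$ |
| Sealed bids | $\tau^{1/4}T^{3/4}$ (via posted prices) | $\tau^{1/3}T^{2/3}$ | $\tau^{1/3}T^{2/3}$ |

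*Table 1: Regret for $2\le\tau\le T$, without constants and logarithmic factors.*

The upper bound also holds in every Nash equilibrium. The lower bound uses buyers who hold their own beliefs about the market, and Section 5.2 states its scope precisely.

Differential privacy limits what a buyer can gain by lying, but the privacy needed here is very strong. We use $\varepsilon\approx\tau^{-2/3}T^{-1/3}$, which falls below $1/\sqrt T$ once $\tau$ exceeds roughly $T^{1/4}$. Asi, Raman and Talwar (2025) showed how to learn from bandit feedback in this regime: add Laplace noise to batches of observations rather than to each one. Their regret with $K$ arms is $O(\sqrt{KT/\varepsilon})$ against an oblivious adversary. We also add noise to batches, through standard private counters, and use the order structure of prices to remove both the factor $\sqrt K$ and the obliviousness.

### 1.1 Related Works

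**Pricing against Strategic Buyers.** Amin et al. (2013), Mohri and Muñoz Medina (2014) and Zuo (2026) study a single buyer who discounts the future. Against discounting agents, a learner can delay its use of feedback (Haghtalab et al., 2022). Delay does not protect against an undiscounted buyer who may return at any time.

Privacy as a source of approximate truthfulness goes back to McSherry and Talwar (2007). Liu et al. (2018) and Abernethy et al. (2019) brought it to repeated auctions, and Theorem 1 below adapts the incentive argument of Liu et al. Huh and Kandasamy (2024) make truthful reporting a Nash equilibrium for discrete types under full information. Their bound contains the inverse of a penalty gap, which shrinks as the set of values becomes finer. Huh and Kandasamy (2025) study contextual pricing with bid feedback.

**Private Online Learning.** Besides their batching conversion, Asi et al. (2025) explain how importance weights computed from private data let one observation leak into every later round. Our weights depend only on quantities that are already privatized. We use batches of all dyadic lengths at once, which is the counter of Dwork et al. (2010) and Chan et al. (2011). Liu et al. (2018) also use such counters.

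**Learning on Trees.** Hierarchies of prices appear in Cesa-Bianchi et al. (2017), Koren et al. (2017), and Podimata and Slivkins (2021). Our update at a node is a version of the linear rule of Cross (1973). We split regret along a path as in Zinkevich et al. (2007), and our drift terms play the role of the dilated bonuses of Luo et al. (2021).

## 2 Preliminaries

### 2.1 Notation

Let $[T]=\{1,\dots,T\}$ and $p_{1:t}=(p_1,\dots,p_t)$. The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$. The grid of $K$ prices is $\mathcal G_K=\{0,1/K,\dots,(K-1)/K\}$. Throughout, $T\ge2$ and $H=\lfloor\log_2T\rfloor+1$.

### 2.2 The Pricing Problem with Returning Buyers

To keep the game finite, all prices, values and bids are multiples of $1/N$ in $[0,1]$, where $N\ge64T$ is a power of two. No bound depends on $N$.

There is a finite population of buyers. Buyer $i$ knows a cap $\tau_i\in[\tau]$ on her number of visits, and there are at least $T$ buyers with each cap. A *market* is a sequence $(i_t,v_t,z_t)_{t\le T}$ in which each buyer $i$ occurs at most $\tau_i$ times. Here $i_t$ is the buyer in round $t$, $v_t$ is her value, and $z_t$ is her side information. The side information comes from a finite set large enough to encode $T$ values and $T$ bits.

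The seller commits to a randomized algorithm $\mathcal A$ that chooses $p_t$ from past prices and responses. It never observes $(i_t,v_t,z_t)$. We consider two protocols.

* **Posted prices.** The buyer sees $p_t$ and responds with $a_t\in\{0,1\}$.
* **Sealed bids.** The buyer responds with a bid $b_t$ before $p_t$ is published, and $a_t=\mathbb I\{b_t\ge p_t\}$.

Prices are public, but a buyer does not see the responses of other buyers. Her *view* consists of the prices published so far and the triples $(s,v_s,z_s)$ for her own visits so far, including the current one. A *strategy* maps views to responses. She can recompute her own earlier responses, so we omit them from the view. The utility of buyer $i$ is $\mathbb E\sum_{t:i_t=i}(v_t-p_t)a_t$. The *truthful* response is to buy exactly when $p_t\le v_t$, or to bid $v_t$.

**Definition 1 (Undominated Strategies).** Fix $\mathcal A$. A strategy is *dominated* if another strategy gives at least as much utility for every market and all strategies of the other buyers, and strictly more in some case. The regret $\mathrm R_{\mathcal A}(T,\tau)$ is the maximum of (1) over all markets and all profiles of undominated strategies.

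### 2.3 Pricing against Threshold Adversaries

A *grid algorithm* $\mathcal B$ posts prices in $\mathcal G_K$ and observes only the bits $a_t$. A *threshold adversary* chooses, as a function of $p_{1:t-1}$, a nonincreasing map $a_t(\cdot):\mathcal G_K\to\{0,1\}$, and answers $a_t=a_t(p_t)$. With $r_t(p)=p\,a_t(p)$, define
$$\tilde{\mathrm R}_{\mathcal B}(T,K)=\sup_{\text{adversaries}}\ \max_{p\in\mathcal G_K}\ \mathbb E\sum_{t=1}^T\big(r_t(p)-r_t(p_t)\big)\ \ge0 .$$
The only structure we use is that raising a price cannot gain much:
$$r_t(p')-r_t(p)\le p'-p\qquad\text{whenever }p\le p'.\tag{2}$$
Indeed, either $r_t(p')=0$ or both prices are accepted.

### 2.4 Differential Privacy

Let $P(\mathbf p\mid\mathbf a)$ be the probability that $\mathcal B$ posts the sequence $\mathbf p\in\mathcal G_K^T$ when it is fed the fixed bits $\mathbf a\in\{0,1\}^T$.

**Definition 2 (Differential Privacy; Dwork et al., 2006).** A grid algorithm is $\varepsilon$-differentially private if $P(\mathbf p\mid\mathbf a)\le e^\varepsilon P(\mathbf p\mid\mathbf a')$ for all $\mathbf p$ and all $\mathbf a,\mathbf a'$ that differ in one coordinate.

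Suppose each answer $a_t$ is a function of $p_{1:t}$, and write $\mathbf a(\mathbf p)$ for the answers along $\mathbf p$. Fixing the coins of $\mathcal B$ shows that the interaction produces $\mathbf p$ with probability $P(\mathbf p\mid\mathbf a(\mathbf p))$.

## 3 Faster Rates for Pricing against Returning Buyers

We first show that privacy turns strategic buyers into a threshold adversary that is nearly truthful.

**Theorem 1 (Generic Conversion).** Let $\mathcal B$ be an $\varepsilon$-differentially private grid algorithm on $\mathcal G_K$, where $K\le T$ is a power of two and $\varepsilon\le1/(6\tau K)$. Under either protocol,
$$\mathrm R_{\mathcal B}(T,\tau)\le\tilde{\mathrm R}_{\mathcal B}(T,K)+\frac{2T}{K}.$$

Even if the rate $\sqrt{KT/\varepsilon}$ held against adaptive adversaries, Theorem 1 would turn it into only $\tau^{1/4}T^{3/4}$. The improvement comes from the next theorem, which is proved in Section 4.

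**Theorem 2 (Private Tree Pricing).** Let $K$ be a power of two with $2\le K\le T$, and let $0<\varepsilon\le1/K$. Then Algorithm 1 is $\varepsilon$-differentially private and has $\tilde{\mathrm R}(T,K)\le300H^4\sqrt{T/\varepsilon}$.

**Corollary 3 (Upper Bound).** For all $1\le\tau\le T$ there is a polynomial-time algorithm $\mathcal A$ such that, under either protocol,
$$\mathrm R_{\mathcal A}(T,\tau)=O\big(\tau^{1/3}T^{2/3}\log^{8/3}T\big).$$

*Proof.* Let $K_0=(T/\tau)^{1/3}H^{-8/3}$. If $K_0<2$, the trivial bound $T$ suffices. Otherwise take a power of two $K\in(K_0/2,K_0]$ and $\varepsilon=1/(6\tau K)$. Theorems 1 and 2 bound the regret by $300H^4\sqrt{6\tau KT}+2T/K$, which has the stated order. ∎

### 3.1 Proof of Theorem 1

Let $\delta=1/(3K)$, so that $\tau(e^\varepsilon-1)\le2\tau\varepsilon\le\delta$. Fix a market and a profile of undominated strategies. We claim that
$$\text{if }p_{1:t}\text{ has positive probability and }|v_t-p_t|>\delta,\text{ then }a_t=\mathbb I\{v_t>p_t\}.\tag{3}$$

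Suppose that (3) fails under posted prices. Flip the response of buyer $i_t$ at this one view, and compare her two strategies in an arbitrary market against arbitrary opponents. If that market is inconsistent with the view, nothing changes.

Otherwise, let $E$ be the set of price sequences that extend $p_{1:t}$. The old and new answers $\mathbf a(\mathbf p)$ and $\mathbf a'(\mathbf p)$ agree outside $E$, and on $E$ they differ only in coordinate $t$. In particular, $\Pr(E)$ is unchanged. Her payoff from rounds other than $t$ is the same function of $\mathbf p$ under both strategies, and its absolute value is at most $\tau$. Her utility therefore increases by at least
$$|v_t-p_t|\Pr(E)-\tau\sum_{\mathbf p\in E}\big|P(\mathbf p\mid\mathbf a'(\mathbf p))-P(\mathbf p\mid\mathbf a(\mathbf p))\big|\ \ge\ \big(|v_t-p_t|-\delta\big)\Pr(E).$$
This is always nonnegative, and it is positive for the market and profile that we fixed. So her strategy was dominated, a contradiction.

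Under sealed bids, we change the bid at the offending view. If she wrongly declines, raise it to the largest grid price below $v_t-\delta$. If she wrongly buys, lower it to the largest grid price that is at most $v_t+\delta$. Every grid price at which the outcome changes is more than $\delta$ away from $v_t$, and there the outcome becomes the truthful one. Summing the previous display over these prices gives the same contradiction. This proves (3).

At most one grid price lies within $\delta$ of $v_t$. Given $p_{1:t-1}$, let $a_t(p)$ be the buyer's decision at that price, and let $a_t(p)=\mathbb I\{v_t>p\}$ at all other grid prices. This defines a threshold adversary, and by (3) it generates the same interaction as the buyers.

Let $p^\star$ attain the maximum in (1). If $p^\star\le2/K$, the regret is at most $2T/K$. Otherwise take a grid price $p\in(p^\star-2/K,\ p^\star-1/K]$. Then $a_t(p)=1$ whenever $v_t\ge p^\star$, so $r_t(p)\ge p^\star\mathbb I\{v_t\ge p^\star\}-2/K$. Summing over $t$ completes the proof. ∎

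**Remark.** The deviation above is strictly profitable whenever it takes effect with positive probability, so Theorem 1 also holds in every Nash equilibrium. It also holds if buyers see only the prices of their own rounds: sum the display over the prefixes consistent with the view.

## 4 Upper Bounds for Private Pricing

Let $K=2^D$, and place the grid prices in increasing order at the leaves of a complete binary tree. A node $e$ has a lower child $e0$ and an upper child $e1$. The prices under a node of depth $j$ differ by at most $w_j=2^{-j}$. The algorithm picks a price by a random walk from the root, and each node learns from noisy batches which way to send the walk. Three features keep the cost of the noise small.

1. **Errors favor the lower child.** A node subtracts a bound on the noise from its estimate. By (2), wrongly moving to the lower child costs at most $w_j$, whereas wrongly moving to the upper child could cost a constant. The factor $w_j$ cancels the number of nodes at depth $j$.
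2. **Rounds are grouped by traffic.** A node keeps a separate counter for each dyadic range of its probability of being reached. Noise that was amplified while the node was rarely visited then has no effect on its decisions in busier rounds.
3. **Parents pay for their children.** Each node has a small drift toward probability $1/2$. This offsets the slow learning of a rarely visited child.

The parameters are
$$\lambda=\frac{DH}{\varepsilon},\quad \sigma=4H^2\lambda,\quad \eta=\frac{H}{\sqrt{\sigma T}},\quad u=4\eta\sigma,\quad \theta=16Du,$$
$$\beta_j=8(2D-j)\,u\,w_j,\qquad \kappa_\ell=2^{\ell+1}\eta\sigma .$$

A *batch* is an interval $\{(k-1)2^h+1,\dots,k2^h\}\subseteq[T]$ with integers $k\ge1$ and $h\ge0$. There are at most $2T$ batches, and each round lies in at most $H$ of them. A *counter* receives one number per round. When a batch ends, the counter stores the sum over that batch plus independent $\mathrm{Lap}(\lambda)$ noise.

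The binary expansion of $t-1$ partitions $[t-1]$ into at most $H$ batches. Adding their stored values gives an estimate $\tilde S_t$ of the exact sum $S_t$ of the entries received before round $t$.

> **Algorithm 1: Private Tree Pricing**
>
> **Initialize** a counter $(e,\ell)$ for each internal node $e$ and each $\ell\in\{0,\dots,H\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $q(\mathrm{root})=1$ and proceed downward. Call a node $e$ *open* if it is internal, all its proper ancestors are open, and $q(e)\ge\theta$. For an open node $e$, set $\ell=\ell(e)=\lceil\log_2(1/q(e))\rceil$ and
> $$\pi(e)=\text{the point of }[0,1-\kappa_\ell]\text{ nearest to }2^\ell\eta\big(\tilde S_t(e,\ell)-\sigma\big).$$
> Then set $q(e1)=q(e)\pi(e)$ and $q(e0)=q(e)(1-\pi(e))$.
> 2. Start a walk at the root. At an open node $e$, draw $C(e)\sim\mathrm{Bernoulli}(\pi(e))$ and move to the child $eC(e)$. Stop at the first node that is not open.
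> 3. Post the lowest price $p_t$ under that node, and observe $a_t$.
> 4. For each open node $e$, of depth $j$, give counter $(e,\ell(e))$ the entry
> $$\frac{2^{-\ell(e)}}{q(e)}\Big(Z(e)+\beta_j\big(1-2\pi(e)\big)\Big),$$
> where $Z(e)=p_ta_t\,(C(e)-\pi(e))$ if the walk visited $e$, and $Z(e)=0$ otherwise. Give every other counter the entry $0$.

Since $\theta\ge1/T$, we have $\ell(e)\le H$. At an open node, $1/q\le2^\ell<2/q$, so
$$u/2\le q\kappa_\ell\le u\qquad\text{and}\qquad\kappa_\ell\le u/\theta=1/(16D).\tag{4}$$
The algorithm is therefore well defined. Theorem 2 consists of the following two lemmas.

**Lemma 4 (Privacy guarantee).** Algorithm 1 is $\varepsilon$-differentially private.

*Proof.* Consider the transcript consisting of all walks and all stored batch values. It determines the prices. Its density is the product of the probabilities of the steps of the walks and one Laplace density for each batch of each counter.

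All the quantities $q(e)$, $\ell(e)$ and $\pi(e)$ are functions of earlier stored values. So for a fixed transcript, the walk probabilities do not depend on $\mathbf a$, and the entries of round $t$ depend on $\mathbf a$ only through $a_t$. Changing $a_t$ changes at most $D$ entries, one for each visited open node. Each changes by at most $1$, because $2^{-\ell}\le q$, and each lies in at most $H$ batches. The density thus changes by a factor of at most $e^{DH/\lambda}=e^\varepsilon$. ∎

**Lemma 5 (Utility guarantee).** If $\varepsilon\le1/K$, then Algorithm 1 has $\tilde{\mathrm R}(T,K)\le147DH\sqrt{\sigma T}\le300H^4\sqrt{T/\varepsilon}$.

The proof attaches a logarithmic potential to each counter on the path to the comparator price. A node reached with probability $q$ incurs a cost proportional to $1/(q+u)$ in each round, and its parent's drift repays this cost. Only the root's cost remains, and it is $O(Du)$ per round. Appendix A gives the full proof.

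## 5 A Barrier to Faster Rates

### 5.1 A Matching Lower Bound

Corollary 3 is optimal up to its logarithmic factor among all algorithms, private or not.

**Theorem 6 (Lower Bound).** Let $2\le\tau\le T$. Under either protocol, every algorithm $\mathcal A$ has
$$\mathrm R_{\mathcal A}(T,\tau)\ge\frac{\tau^{1/3}T^{2/3}}{30000}.$$

As in Kleinberg and Leighton (2003), we start from a nearly flat revenue curve. The price $1/2$ is optimal, and about $1/\alpha$ higher prices are worse by $\Theta(\alpha)$. One of these higher prices is tried only $O(\alpha T)$ times. We make it optimal by raising the values of an $O(\alpha)$ fraction of the buyers by $\alpha$.

These buyers can hide the change by acting on their old values. Together they lose $O(\alpha\cdot\alpha\cdot\alpha T)$ by doing so. On the other hand, keeping prices low is worth $\Omega(\tau)$ to a returning buyer. Hence the seller cannot exploit the change when $\alpha^3T\ll\tau$.

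The difficulty is that the buyers do not act as a group. We let each affected buyer believe that she is the first one affected and that she may return. One of her options is to hide and leave that role to the next affected buyer. The resulting incentive constraints telescope, in a chain of beliefs reminiscent of Rubinstein (1989). Appendix B gives the proof.

### 5.2 Scope of the Lower Bound

Every buyer in the construction best responds to the actual strategies of the others, but she does so under her own belief about the market. The construction also uses the public price history and side information about past demand. Definition 1 allows all of these, and Corollary 3 holds despite them.

Theorem 6 does not cover narrower models, such as buyers who all know the market exactly or buyers who observe only their own rounds. Our upper bound holds in those models too, and whether it can be improved there remains open.

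## A Proof of Lemma 5

The second inequality of the lemma follows from $D\le H$ and $\sigma=4DH^3/\varepsilon$. If $\theta>1$, the regret is at most $T<\theta T=64DH\sqrt{\sigma T}$. So assume $\theta\le1$. Then
$$\beta_j\le16Duw_j\le1,\qquad \sigma\ge32D,\qquad\sigma\ge K.$$

Draw all the Laplace variables in advance. There are at most $4T^3$ of them, and each exceeds $4H\lambda$ in absolute value with probability $e^{-4H}\le T^{-4}/4$. The event that any of them does so contributes at most $1$ to the regret. Fix values of the noise outside this event, so that $|\tilde S_t-S_t|\le\sigma$ for every counter and round. The only remaining randomness is in the walks. Let $\mathbb E_t$ denote expectation given the walks before round $t$.

### A.1 The state of a counter

Define the *state* of counter $(e,\ell)$ as $x=2^\ell\eta S_t(e,\ell)$, and write $\kappa=\kappa_\ell$. Consider a round in which $e$ is open and $\ell(e)=\ell$. Let $j$ be the depth of $e$, and drop the argument $e$. The number projected in Step 1 lies in $[x-\kappa,x]$. The state changes by
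$$\Delta=\frac\eta q\big(Z+\beta_j(1-2\pi)\big),\qquad|\Delta|\le\frac{2\eta}q\le\frac\kappa\sigma\le\frac\kappa2 .$$
If $x\ge0$, then $\pi\le x$. Since $Z\ge-\pi$ and $\eta/q\le1/3$, we get $\Delta\ge-3(\eta/q)\pi\ge-x$. By induction, $0\le x\le T\kappa$ at all times. Whenever the counter is used,
$$\min\{x,1\}-\kappa\le\pi\le\min\{x,1-\kappa\}.\tag{5}$$

Let $y_1(x)=\max\{x,\kappa\}$ and $y_0(x)=\max\{1-x,\kappa\}$. For $c\in\{0,1\}$, define the potential
$$F_{c,\ell}(x)=(2c-1)\int_0^x\frac{dz}{y_c(z)}.$$
Then $F_{c,\ell}(0)=0$, and $F_{c,\ell}\le1+\ln T$ on $[0,T\kappa]$.

### A.2 One node in one round

For a node whose proper ancestors are all open, let $V_t(e)$ be the expected revenue in round $t$ of a walk started at $e$. Define
$$B_j=2uw_j\big(8(2D-j)+2\big),\qquad 0\le j\le D.$$
For $j<D$, these constants satisfy $B_j=2\beta_j+4uw_j$ and $B_{j+1}=\beta_j-6uw_j>0$.

**Lemma 7.** Let $e$ be a node of depth $j$ that is open in round $t$, and let $c\in\{0,1\}$. With $\ell$, $x$ and $\Delta$ as above,
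$$V_t(ec)-V_t(e)\le\frac{\mathbb E_t[F_{c,\ell}(x+\Delta)-F_{c,\ell}(x)]}{\eta}+\frac{B_j}{q(e)+u}-\frac{B_{j+1}}{q(ec)+u}.$$

*Proof.* Write $F=F_{c,\ell}$, $\beta=\beta_j$, $w=w_j$, $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $d=V_t(e1)-V_t(e0)$. Every price under $e1$ exceeds every price under $e0$, and by at most $w$. So (2) gives $d\le w$. Moreover,
$$V_t(ec)-V_t(e)=(c-\pi)d,\qquad\mathbb E_tZ=q\pi_0\pi_1d,\qquad\mathbb E_tZ^2\le q\pi_0\pi_1 .$$

Let $y=y_c(x)$ and $\bar y=\min\{y,1\}\ge\kappa$. We first check that
$$|\pi_c-\bar y|\le\kappa\qquad\text{and}\qquad0\le(c-\pi)\Big(1-\frac{\pi_c}y\Big)\le\frac\kappa{\bar y}.\tag{6}$$
There are three cases, and each follows from (5) and $\pi\ge0$.

* If $c=0$, then $y=\bar y$ and $y\le\pi_0\le y+\kappa$.
* If $c=1$ and $x\le1$, then $y=\bar y$ and $y-\kappa\le\pi_1\le y$.
* If $c=1$ and $x>1$, then $\bar y=1<y$ and $\pi_1=1-\kappa$.

In every case both statements in (6) hold.

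The function $y_c$ is $1$-Lipschitz and $|\Delta|\le y/2$. Hence $|F'(z)-F'(x)|\le2|z-x|/y^2$ for $z$ between $x$ and $x+\Delta$, and so
$$F(x+\Delta)-F(x)\ge\frac{(2c-1)\Delta}{y}-\frac{\Delta^2}{y^2}.$$
Take expectations, using $(2c-1)\pi_0\pi_1=\pi_c(c-\pi)$ and $(2c-1)(1-2\pi)=1-2\pi_c$. This gives
$$\frac{\mathbb E_t[F(x+\Delta)-F(x)]}\eta\ \ge\ \frac{\pi_c}y(c-\pi)d+\frac{\beta(1-2\pi_c)}{qy}-\frac{2\eta(q\pi_c+\beta^2)}{q^2y^2}.\tag{7}$$
We bound the three terms in turn.

*First term.* By (6), $d\le w$ and $q\kappa\le u$,
$$\frac{\pi_c}y(c-\pi)d=(c-\pi)d-(c-\pi)\Big(1-\frac{\pi_c}y\Big)d\ \ge\ (c-\pi)d-\frac{uw}{q\bar y}.$$
Because of the sign in (6), no lower bound on $d$ is needed.

*Second term.* We have $(1-2\pi_c)/y\ge(1-2\kappa)/\bar y-2$. For $y\le1$ this follows from $\pi_c\le y+\kappa$. For $y>1$ the left side is at least $-1$ and the right side is at most $-1$.

*Third term.* Use $y\ge\bar y$, $\pi_c\le2\bar y$, $\beta\le1$ and $q\bar y\ge q\kappa\ge2\eta\sigma$. Together with $4\eta=u/\sigma\le u/K\le uw$, these give
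$$\frac{2\eta(q\pi_c+\beta^2)}{q^2y^2}\le\frac{4\eta+\beta/\sigma}{q\bar y}\le\frac{uw+\beta/\sigma}{q\bar y}.$$

The right side of (7) is therefore at least
$$(c-\pi)d+\frac{\beta(1-2\kappa-1/\sigma)-2uw}{q\bar y}-\frac{2\beta}q .$$
Since $2\kappa+1/\sigma\le1/(4D)$ and $\beta\le16Duw$, the middle numerator is at least $\beta-6uw=B_{j+1}$. By (4) and (6), the middle denominator is at most $q\pi_c+u=q(ec)+u$. Finally, $q\ge16Du$ gives
$$\frac{2\beta}q\le\frac{2\beta\,(1+1/(16D))}{q+u}\le\frac{B_j}{q+u}.$$
Rearranging proves the lemma. ∎

### A.3 Summing along a path

Fix $p\in\mathcal G_K$. Let $e_0,\dots,e_D$ be the path from the root to $p$, with $e_{j+1}=e_jc_j$. Let $\Phi_t$ be the sum, over $j<D$ and $0\le\ell\le H$, of $F_{c_j,\ell}$ evaluated at the state of counter $(e_j,\ell)$ before round $t$. Then $\Phi_1=0$ and
$$\Phi_{T+1}\le D(H+1)(1+\ln T)\le2DH^2.$$

In round $t$, let $e_J$ be the first node of the path that is not open. We claim that
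$$r_t(p)-V_t(e_J)\le\frac{B_J}{q(e_J)+u}.$$
If $J=D$, the left side is zero. Otherwise it is at most $w_J$ by (2), and $q(e_J)<\theta$ gives $w_J(q(e_J)+u)\le(16D+1)uw_J\le B_J$.

Add this inequality to Lemma 7 for $e_0,\dots,e_{J-1}$, which are the only nodes of the path whose states change. The terms involving $B_j$ telescope. Since $V_t(e_0)=\mathbb E_t\,r_t(p_t)$, we obtain
$$r_t(p)-\mathbb E_t\,r_t(p_t)\le\frac{\mathbb E_t[\Phi_{t+1}-\Phi_t]}\eta+B_0,\qquad B_0\le36Du=144D\eta\sigma .$$
Sum over $t$, average over the noise, and add the contribution of the excluded event. The regret is at most
$$\frac{2DH^2}\eta+144D\eta\sigma T+1\le147DH\sqrt{\sigma T}.\qquad∎$$

## B Proof of Theorem 6

Let $\mu=\tau/100$, and let $\alpha$ be the largest integer power of $1/2$ with $4\alpha^3T\le\mu/100$. Then
$$\frac{(\tau/T)^{1/3}}{69}\le\alpha\le\frac1{64},$$
and $\alpha$ is a multiple of $1/N$. It suffices to show that $\mathrm R_{\mathcal A}(T,\tau)>\alpha T/400$. Suppose the contrary.

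### B.1 The base market

Let $n=1/(4\alpha)$ and $\bar r=1/2-\alpha/8$. Let $\rho_k=3/4+k\alpha$ for $0\le k\le n$, so that $\rho_n=1$. Let $X$ take values in $\{1/2,\rho_0,\dots,\rho_n\}$ with $\Pr(X\ge\rho_k)=\bar r/\rho_k$. Then
$$p\Pr(X\ge p)=p\ \text{ for }p\le\tfrac12,\qquad p\Pr(X\ge p)\le\bar r\ \text{ for }p>\tfrac12.\tag{8}$$

Draw independent, identically distributed pairs $\omega_t=(X_t,M_t)$, where $X_t$ has the law of $X$. The *mark* $M_t\in\{0,1\}$ equals $1$ with probability $\mu/T$, and it can equal $1$ only when $X_t=1$. This is possible because $\mu/T\le\bar r=\Pr(X=1)$. Let $\Gamma$ be the set of the first $\tau-1$ marked rounds, or all marked rounds if there are fewer. In every market below, $z_t=\omega_{1:t}$.

In the *base market*, round $t$ has its own buyer $o_t$, who has cap $1$ and value $X_t$ and responds truthfully. With cap $1$, truthfulness is optimal in every circumstance and hence undominated. Write $\Pr_0$ and $\mathbb E_0$ for this random market.

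The fixed price $1/2$ earns $T/2$. So (8) and the assumed regret bound give $(\alpha/8)\sum_t\Pr_0(p_t>1/2)\le\alpha T/400$. It follows that
$$\sum_t\mathbb E_0(1-p_t)\ge\tfrac12\big(T-T/50\big)=0.49\,T.\tag{9}$$
By averaging, we can fix $k\in[n]$ such that
$$\sum_t{\Pr}_0(\rho_{k-1}<p_t\le\rho_k)\le T/n=4\alpha T.\tag{10}$$
Call round $t$ *special* if $X_t=\rho_{k-1}$. Special rounds are unmarked, and each round is special with probability $m=\bar r\alpha/(\rho_{k-1}\rho_k)\le\alpha$.

### B.2 A chain of markets and strategies

Let $h_1,\dots,h_T$ be buyers with cap $\tau$. For $s\in[T+1]$, obtain the random market $W_s$ from the base market by two changes.

* Each special round $t\ge s$ is given to $h_t$, with value $\rho_k$.
* If $t_0$ is the first such round, then every round of $\Gamma$ after $t_0$ is given to $h_{t_0}$, with its value $1$ unchanged.

No buyer exceeds her cap, and $W_{T+1}$ is the base market. In each $W_s$, the first $t$ rounds of the market are determined by $\omega_{1:t}$. Consequently $p_t$ is independent of $\omega_t$.

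We define strategies $\psi_T,\dots,\psi_1$ for $h_T,\dots,h_1$ in this order. Suppose that $h_s$ believes the market to be $W_s$ conditioned on round $s$ being special. Her opponents in that market are truthful one-time buyers and buyers $h_t$ with $t>s$, whose strategies are already defined. Among her finitely many best responses, let $\psi_s$ maximize the sum of her utilities over all markets and all opposing profiles. A strategy dominating $\psi_s$ would be a best response with a larger sum. So $\psi_s$ is undominated.

This single profile is used in all the markets. Write $\mathbb E_s$ for expectation in $W_s$, and define
$$Y_s=\mathbb E_s\sum_{t\in\Gamma}(1-p_t)a_t .$$

**Lemma 8.** For every $s\in[T]$, we have $Y_s\ge Y_{s+1}-m\alpha\,{\Pr}_0(\rho_{k-1}<p_s\le\rho_k)$.

*Proof.* If round $s$ is not special, then $W_s$ and $W_{s+1}$ coincide. So condition on round $s$ being special. In both markets, the play before round $s$ and the price $p_s$ have the same law as in the base market. Let $U=\sum_{t\in\Gamma,\,t>s}(1-p_t)a_t$. In $W_s$, the payoff of $h_s$ is $(\rho_k-p_s)a_s+U$.

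Consider the following alternative strategy for $h_s$.

* In round $s$, respond as a truthful buyer of value $\rho_{k-1}$.
* In a later visit $t$, respond truthfully if there is no special round strictly between $s$ and $t$.
* Otherwise, let $s'$ be the first such round, and respond as $\psi_{s'}$ does at the view that $h_{s'}$ would have in $W_{s+1}$.

She can compute that view from the public prices and $z_t=\omega_{1:t}$. Every other buyer who appears in $W_s$ visits once, with the same view as in the corresponding round of $W_{s+1}$. Under this alternative, the response in each round is therefore the same function of $\omega$ and the prices as in $W_{s+1}$. The seller does not see identities, so the joint law of $\omega$, the prices and the responses is that of $W_{s+1}$.

Since $\psi_s$ is a best response, conditionally on round $s$ being special we have
$$\mathbb E_s\big[(\rho_k-p_s)a_s+U\big]\ge\mathbb E_{s+1}\big[(\rho_k-p_s)\mathbb I\{p_s\le\rho_{k-1}\}+U\big].$$
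For either value of $a_s$,
$$(\rho_k-p_s)a_s\le(\rho_k-p_s)\mathbb I\{p_s\le\rho_{k-1}\}+\alpha\,\mathbb I\{\rho_{k-1}<p_s\le\rho_k\}.$$
So the conditional mean of $U$ in $W_s$ is at least its conditional mean in $W_{s+1}$ minus $\alpha\Pr_0(\rho_{k-1}<p_s\le\rho_k)$. Multiplying by $m$ proves the lemma. ∎

### B.3 Prices stay low in $W_1$

Let $\Lambda$ be the number of marked rounds. Since $\tau\ge2$, the number of marked rounds outside $\Gamma$ is
$$\max\{\Lambda-\tau+1,\,0\}\le\Lambda(\Lambda-1)/\tau.$$
Its expectation is at most $\mu^2/\tau=\mu/100$. In the base market, buyers in marked rounds always buy, and $M_t$ is independent of $p_t$. Hence (9) gives
$$Y_{T+1}\ge\frac\mu T\sum_t\mathbb E_0(1-p_t)-\frac\mu{100}\ge0.48\mu .$$
Summing Lemma 8 over $s$ and using (10), we get $Y_1\ge0.48\mu-4\alpha^3T\ge0.47\mu$. On the other hand,
$$Y_1\le\mathbb E_1\sum_tM_t(1-p_t)=\frac\mu T\sum_t\mathbb E_1(1-p_t).$$
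Therefore
$$\sum_t\mathbb E_1\,p_t\le0.53\,T.\tag{11}$$

### B.4 The regret in $W_1$

Condition on $p_t=p$ in $W_1$. In a round that is not special, the buyer pays no more than a truthful buyer of value $X_t$, because she either is truthful or has value $1$. In a special round she can pay more than that only if $p>\rho_{k-1}\ge3/4$, and then by at most $1$. By (8), the expected revenue is at most
$$\min\{p,\tfrac12\}+\alpha\,\mathbb I\{p>\tfrac34\}\le\tfrac12+4\alpha\big(p-\tfrac12\big).$$
By (11), the seller's total expected revenue is at most $T/2+0.12\,\alpha T$.

In $W_1$, we have $v_t\ge\rho_k$ exactly when $X_t\ge\rho_{k-1}$. The benchmark at the fixed price $\rho_k$ therefore has expectation
$$T\rho_k\frac{\bar r}{\rho_{k-1}}\ge T\Big(\frac12-\frac\alpha8\Big)(1+\alpha)\ge\frac T2+\frac{\alpha T}3 .$$
The regret, averaged over the realizations of $W_1$, exceeds $\alpha T/5$. All the strategies are undominated, so some fixed market witnesses $\mathrm R_{\mathcal A}(T,\tau)>\alpha T/5$. This contradicts our assumption. Hence
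$$\mathrm R_{\mathcal A}(T,\tau)>\frac{\alpha T}{400}\ge\frac{\tau^{1/3}T^{2/3}}{30000}.\qquad∎$$
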